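# Statistical applications of random matrix theory: how unbiased can a spike estimator be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mariétan and Morgenthaler compare two spiked covariance matrices through an asymptotically unbiased estimator of the spikes. Their noise is rotation invariant, with an unknown bounded spectrum. We ask how far the bias can be reduced by scale-invariant estimators in dimension $m$. For a fixed number of spikes in known disjoint compact intervals, every such estimator has a worst-case bias of at least $e^{-Cm}$. If the spikes exceed a constant determined by the noise bound, we construct an estimator with bias at most $e^{-cm}$ that differs from theirs by $O_p(1/m)$.

For a single spike larger than a known bound on the condition number of the noise, we find all continuous functions of the spike that have an unbiased estimator. They form a space of dimension $m$ that does not contain the spike itself. If $m\ge4$ is even and the spike is bounded below by a known number exceeding the square of that bound, a randomized statistic is exactly binomial for every such noise spectrum. This gives an exact test of the equality of two spikes.

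## 1. Introduction

The large eigenvalues of a high-dimensional estimated covariance matrix overestimate the population spikes. When the noise is invariant under rotation, random matrix theory gives the limit of this error (Benaych-Georges and Nadakuditi, 2011). Mariétan and Morgenthaler (2020a,b) invert the limit to obtain what they call the unbiased estimator, and they build two-sample tests on it. Their noise spectrum is arbitrary apart from a bound, which allows dependent observations but leaves about $m$ nuisance parameters. The estimator is centred at the spike up to $o_p(m^{-1/2})$, and their Invariant Eigenvalue Theorem shows that bounded spikes displace each other at order $1/m$.

Finer results exist for independent observations. Lawley (1956) expands the bias of Gaussian sample eigenvalues in fixed dimension, and Koltchinskii (2021) reduces the bias of smooth functionals of a Gaussian covariance by iteration. Yang and Johnstone (2018) and Wei, Hu and Bai (2025) obtain first Edgeworth corrections for spikes. Fan, Li, Xia and Zheng (2024) and Xu, Wen and Feng (2026) give asymptotic two-sample tests in factor models. We know of no lower bound on the bias, and no exact inference on the size of a spike, when the noise spectrum and its scale are unknown.

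This paper shows that the minimax bias in the model of Mariétan and Morgenthaler is $e^{-\Theta(m)}$, for scale-invariant estimators of a fixed number of separated, bounded and sufficiently large spikes. Both bounds come from identities valid in finite dimension. The same identities give exact procedures for one spike when the condition number of the noise is bounded.

Several ideas are borrowed. Kieburg, Forrester and Ipsen (2019) showed that real matrices acting on antisymmetric matrices have the determinantal spherical functions of the Hermitian case. Expected Grassmann angles of a cone are preserved by invariant random maps (Amelunxen, Lotz and Walvin, 2020; Götze, Kabluchko and Zaporozhets, 2019), and we continue an identity of this kind analytically through an infinite spike. Splitting a spherical function according to its growth goes back to Harish-Chandra (see Helgason, 1984). Unbiased estimation of a polynomial approximation is used as in Cai and Low (2011).

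Section 2 gives the model and the exact test. Section 3 states the main theorems and Section 4 the tools. All proofs are in Appendix A.

## 2. Statistical procedures

### 2.1. Hypotheses

**Assumption 2.1.** We observe the $m\times m$ matrix $\hat\Sigma=P^{1/2}WP^{1/2}$, where
$$W=O\Lambda O^t,\qquad P=I_m+\sum_{s=1}^k(\theta_s-1)u_su_s^t,\qquad k<m .$$
Here $O$ is Haar orthogonal, $\Lambda\ge0$ is diagonal with trace $m$, the $u_s$ are orthonormal, and $\theta_1\ge\dots\ge\theta_k>1$. The quantities $\Lambda$, $u_s$ and $\theta_s$ are unknown.

This assumption is in force throughout. A random $\Lambda$ independent of $O$ is covered by conditioning.

**Assumption 2.2.** Fix $b>1$. Each result specifies which of the following it uses.

- (B1) $\lambda_{\max}(W)\le b$. The matrix $W$ may be singular.
- (B2) $\lambda_{\max}(W)\le b\,\lambda_{\min}(W)$. This implies (B1).
- (B3) $\theta\in\mathcal I=\mathcal I_1\times\dots\times\mathcal I_k$, where $\mathcal I_1>\dots>\mathcal I_k$ are known disjoint compact intervals of positive length in $(1,\infty)$. They and $k$ do not depend on $m$.

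**Definition 2.1.** An **estimator** is a measurable function $f(\hat\Sigma)$ such that $f(a\hat\Sigma)=f(\hat\Sigma)$ for all $a>0$ and $\mathrm E|f|$ is bounded over the model. It may use the eigenvectors.

If $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ are the eigenvalues of $\hat\Sigma$, the statistic of Mariétan and Morgenthaler is
$$\hat{\hat\theta}_s=1+\Big(\frac1{m-k}\sum_{j>k}\frac{\hat\lambda_j}{\hat\lambda_s-\hat\lambda_j}\Big)^{-1}.$$

**Remark 2.1.** Scale invariance, which $\hat{\hat\theta}_s$ has, expresses that the noise level is unknown. Our lower bounds need it. For $k=1$, the statistic $\operatorname{tr}\hat\Sigma-m+1$ is unbiased, but only because it uses the exact trace of the unobserved $W$.

**Definition 2.2.** Let $n=\lfloor m/2\rfloor$. For a real antisymmetric $m\times m$ matrix $B$, define $\ell(B)=(\ell_1\ge\dots\ge\ell_n)$ by
$$\det(z-B)=z^{m-2n}\prod_j(z^2+\ell_j).$$
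Let $J$ be uniformly distributed among the antisymmetric matrices with $\ell(J)=(1,\dots,1)$, independently of the data. The **twisted eigenvalues** are $\hat\ell=\ell(\hat\Sigma^{1/2}J\hat\Sigma^{1/2})$.

### 2.2. The case of $k=1$

**Theorem 2.1.** Let $k=1$ and $m=2n\ge4$. Assume (B2) and $\theta\ge a>b^2$. Then, for every $t$,
$$\mathrm E\prod_{j=2}^n\Big(1+t\,\frac{\hat\ell_j}{\hat\ell_1-\hat\ell_j}\Big)=\Big(1+\frac t{\theta-1}\Big)^{n-1}.\tag{2.1}$$
Put $\gamma=a/b^2-1$. Given $\hat\ell$, toss independent coins with success probabilities $\gamma\hat\ell_j/(\hat\ell_1-\hat\ell_j)\in[0,1]$, for $j=2,\dots,n$. The number of successes satisfies
$$\boxed{N\sim\operatorname{Binomial}\Big(\frac m2-1,\ \frac\gamma{\theta-1}\Big).}$$

(Proof in Appendix A.2.)

In particular, the formula for $1/(\hat{\hat\theta}-1)$ becomes exactly unbiased when it is applied to the twisted eigenvalues.

Suppose that two independent groups satisfy these assumptions with the same $m$, $a$ and $b$, but with unrelated noise spectra. Apply the randomized equal-tailed version of Fisher's exact test to $(N_X,N_Y)$. Its level under $\theta_X=\theta_Y$ is exact for every such $m$, and its power does not depend on the noise spectra. For fixed $a,b$ and bounded spikes, the power tends to one when $\sqrt m\,|\theta_X-\theta_Y|\to\infty$.

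### 2.3. Generalization

For a perturbation of order $k$ we study the spikes themselves.

**Definition 2.3.** The **minimax bias** is
$$\mathcal B_m=\inf_{f_1,\dots,f_k}\ \sup_{P,\Lambda}\ \max_s\big|\mathrm Ef_s(\hat\Sigma)-\theta_s\big|,$$
where the $f_s$ are estimators and $(P,\Lambda)$ satisfies (B1) and (B3).

## 3. Theorems

### 3.1. Notation and definition

**Notation 3.1.**

- Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k,b,\mathcal I$. They may change from line to line.
- $A_{[j]}$ is the upper left $j\times j$ block of $A$. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$.
- $U=(u_1,\dots,u_k)$ and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$.
- $\mathcal I^\eta$ is the complex $\eta$-neighbourhood of $\mathcal I$ in the maximum norm.

**Definition 3.1.** Let $\Sigma$ be positive definite with $\lambda_k>\lambda_{k+1}$. Put $L=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $S=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_m)$. For $1\le r\le m-k$, let $F$ be a uniform $(m-k)\times r$ matrix with orthonormal columns, and let $S_F=F^tSF$. Define
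$$V_r(\Sigma)=\mathrm E_F\,\frac{\det(S_F)^{k/2}}{|\det L|^{r/2}}\int_{Z\in\mathbb R^{k\times r},\ \|Z\|<1}\det\big(I_k-L^{-1}ZS_FZ^t\big)^{-m/2}\,dZ .$$

### 3.2. Minimax Bias Theorem

**Theorem 3.1.** Assume (B1) and (B3).

1. For every $m>k$,
$$\boxed{\mathcal B_m\ge e^{-Cm}.}$$
The bound holds for the estimation of $\theta_1$ alone, and also when the noise is restricted by (B2).

2. Suppose that $\min\mathcal I_k\ge10^3b^4$. For all large $m$ there are estimators $\tilde\theta_s$ such that, uniformly over the model,
$$\boxed{|\mathrm E\tilde\theta_s-\theta_s|\le e^{-cm},}\qquad \mathrm E(\tilde\theta_s-\theta_s)^2\le\frac Cm,\qquad \tilde\theta_s=\hat{\hat\theta}_s+O_p\Big(\frac1m\Big).$$

(Proof in Appendices A.3 and A.4.)

**Remark 3.1.** Under the conditions of part 2, $\sqrt m(\tilde\theta_s-\theta_s)$ and $\sqrt m(\hat{\hat\theta}_s-\theta_s)$ have the same limit laws. Removing the bias to all polynomial orders therefore costs nothing at first order.

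### 3.3. Exact Invariance Theorem

The next identity holds for every order and allows equal spikes.

**Theorem 3.2.** Assume (B2) and $\theta_k>b$. For $r=1,\dots,m-k$,
$$\boxed{\mathrm E\,V_r(\hat\Sigma)=V_r(P).}$$

(Proof in Appendix A.2.)

### 3.4. Estimable Function Theorem

**Theorem 3.3.** Let $k=1$ and assume (B2) and (B3). Let $\psi$ be continuous on $\mathcal I_1$.

1. If $\mathcal I_1\subset(b,\infty)$, then $\psi(\theta)$ has an unbiased estimator if and only if
$$\boxed{\psi(\theta)=\psi_0+\int_0^{1/\sqrt\theta}\frac{\pi(t)}{(1-t^2)^{m/2}}\,dt}$$
for a constant $\psi_0$ and a polynomial $\pi$ of degree at most $m-2$.

2. If $\mathcal I_1\subset(1,b]$, only constants have unbiased estimators.

(Proof in Appendix A.3.)

**Remark 3.2.** Neither $\theta$ nor $\log\theta$ has this form. For an integer $j\ge1$, the function $(\theta-1)^{-j}$ corresponds to $\pi(t)=2jt^{2j-1}(1-t^2)^{m/2-j-1}$. It is therefore estimable exactly when $m$ is even and $j\le m/2-1$. Hence Theorem 2.1 has the largest possible number of trials, and for odd $m$ there is no binomial statistic with success probability $\gamma/(\theta-1)$.

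### 3.5. A hidden spike

The order $1/m$ of the Invariant Eigenvalue Theorem cannot be removed if an additional small spike may be present.

**Theorem 3.4.** Assume (B2) and let $a>1$. Suppose that the model contains all perturbations of order $1$ or $2$ with $\theta_1\in[a,ab]$ and, for order $2$, with $\theta_2\in(1,b]$. Then every estimator of $\theta_1$ has a worst-case bias of at least $a(b-1)/(2m)$.

(Proof in Appendix A.3.)

## 4. Tools for the proofs

### 4.1. Known results

We write $\mathsf s_\mu$ for the Schur polynomial of a partition $\mu$, and $\varphi_\mu$ for the zonal polynomial normalized by $\varphi_\mu(I)=1$. Each family spans the symmetric polynomials. The conjugate partition is $\mu'$. For a symmetric matrix variable $Y$, let $\partial_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial Y_{ij}$.

**(F1) Product formulas** (Faraut and Korányi, 1994; Macdonald, 1995). For Haar orthogonal $O$, with $\mu_{m+1}=0$,
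$$\varphi_\mu(A)=\mathrm E\prod_j\det\big((OAO^t)_{[j]}\big)^{\mu_j-\mu_{j+1}},\qquad \mathrm E\,\varphi_\mu(AOBO^t)=\varphi_\mu(A)\varphi_\mu(B).$$
Let $\sigma\in\mathbb R^n$ have distinct entries, and let $A$ be positive definite Hermitian with eigenvalues $a_j$. The Gelfand–Naimark function $\chi_\sigma(A)=\det[a_j^{\sigma_i}]/\det[a_j^{n-i}]$ is real analytic. For Haar unitary $V$,
$$\mathrm E\,\chi_\sigma(AVBV^*)=\chi_\sigma(A)\chi_\sigma(B)/\chi_\sigma(I).$$
For Schur polynomials, this last formula holds for all complex $A$ and $B$.

**(F2) Cayley identities** (Faraut and Korányi, 1994, Chapter VII; Caracciolo, Sokal and Sportiello, 2013, Theorem 2.2). Put $c_\mu(a)=\prod_{j=1}^m\big(a+\mu_j+\frac{m-j}2\big)$. Then
$$\det(\partial)\big[\det(W)^a\varphi_\mu(W)\big]=c_\mu(a)\det(W)^{a-1}\varphi_\mu(W).$$
An $r\times r$ minor of $\partial$ maps $\det(W)^a$ to $a(a+\frac12)\cdots(a+\frac{r-1}2)\det(W)^a$ times the same minor of $W^{-1}$.

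**(F3) Concentration** (Meckes, 2019, Chapter 5). An $L$-Lipschitz function on $SO(m)$ or $U(m)$, for the Frobenius norm, is sub-Gaussian about its mean with variance proxy $CL^2/m$. The functions on $O(m)$ to which we apply this have the same law on both components.

**(F4) Two-constants theorem** (Ransford, 1995). Fix a disc, a segment in it and a point $z_0$ in it. There is $\alpha>0$ with the following property. If $F$ is holomorphic with $|F|\le M$ on the disc and $|F|\le\epsilon M$ on the segment, then $|F(z_0)|\le\epsilon^\alpha M$.

### 4.2. Continuation through an infinite spike

**Lemma 4.1.** Let $W$ range over the orthogonal or unitary orbit of a matrix with spectrum in $[1,\kappa]$, and let $\theta_k>\kappa$. Put $\Sigma_\tau=W^{1/2}(\tau^{-1}\Theta\oplus I)W^{1/2}$. Near every $(\tau,W)$ with $\tau\le1$, including $\tau=0$, there is an analytic orthonormal basis in which
$$\Sigma_\tau=\tau^{-1}M\oplus S .$$
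The blocks $M$, of size $k$, and $S$ are analytic in $(\tau,W)$, with $M\ge\theta_kI$ and $I\le S\le\kappa I$.

### 4.3. Reduction to a Hermitian model

For even $m$, the next lemma follows from Theorem 2.3 and Lemma 2.4 of Kieburg, Forrester and Ipsen (2019). We include a proof for both parities.

**Lemma 4.2.** Let $B=W^{1/2}JW^{1/2}$. The twisted eigenvalues have the law of the spectrum of $QW'$, where $Q$ and $W'$ are independent,
$$Q\overset d=\operatorname{diag}\ell(P^{1/2}JP^{1/2}),\qquad W'=V\operatorname{diag}\ell(B)\,V^*,$$
and $V$ is an independent Haar unitary matrix of size $n$.

**Lemma 4.3.** Assume (B3) and $n>k$. There are $\eta,\delta_0,C_0>0$ and a variable $\omega=\omega(J)\ge0$, with $\mathrm Ee^{cm\omega}\le2$, such that the following hold.

1. If $\omega\le\delta_0$, then $Q=\operatorname{diag}(q_1,\dots,q_k,1,\dots,1)$ with $\max_s|q_s-\theta_s|\le C_0\omega$.
2. Fix $s$ and $\delta\in(0,\delta_0]$. There is a holomorphic $\phi$ on $\mathcal I^{2\eta}$, not depending on $P$, such that $|\phi(\theta)-\theta_s|\le C/m$ on $\mathcal I^{2\eta}$ and
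$$\big|\mathrm E[\phi(q)\mathbf 1_{\omega\le\delta}]-\theta_s\big|\le Ce^{-cm}\quad\text{for }\theta\in\mathcal I .$$
Here the constants may depend on $\delta$.

### 4.4. Unbiased estimation of polynomials

Put $n'=n-k$. For a spectrum $\ell$ with $\ell_k>\ell_{k+1}$, and for $Q=\operatorname{diag}(q_1,\dots,q_k,1,\dots,1)$ with $q_1\ge\dots\ge q_k>1$, define the $k\times k$ matrices
$$X_j=\operatorname{diag}\Big(\frac{\ell_j}{\ell_s-\ell_j}\Big)_{s\le k}\quad(j>k),\qquad X(q)=\operatorname{diag}\Big(\frac1{q_s-1}\Big)_{s\le k}.\tag{4.1}$$

**Lemma 4.4.** Let $W'$ be unitarily invariant with a fixed spectrum of condition number at most $\kappa<q_k$. Let $\ell$ be the spectrum of $QW'$, and let $V$ be an independent Haar unitary matrix of size $k$. For all $T\in\mathbb C^{k\times k}$,
$$\mathrm E\prod_{j>k}\det(I+TVX_jV^*)=\mathrm E\det\big(I+TVX(q)V^*\big)^{n'} .$$

**Lemma 4.5.** To each conjugation-invariant polynomial $p$ on $\mathbb C^{k\times k}$ of degree $d\le n'/2$ one can associate a polynomial $p^\sharp(X_{k+1},\dots,X_n)$. It is symmetric in its arguments and invariant under simultaneous conjugation, and it has the following properties.

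1. In the setting of Lemma 4.4, $\mathrm Ep^\sharp=p(X(q))$.
2. For each $\rho>0$ there are $\epsilon,C>0$, depending only on $k$ and $\rho$, such that for $d\le\epsilon n'$ and all complex matrices with $\|X_j\|\le1$ and mean $\bar X$,
$$|p^\sharp-p(\bar X)|\le\frac C{n'}\sup_{\|X-\bar X\|_F\le\rho}|p(X)| .$$

### 4.5. A signed prior with zero mixture

Let $Y$ be a symmetric $k\times k$ variable. Put $w(Y)=\det(Y-I)^{(m-k-1)/2}$, and let $\mathcal D=Y\partial$ act on matrix-valued functions by matrix multiplication.

**Lemma 4.6.** There are signed measures $G_0,\dots,G_m$ on $\{I\le W\le bI\}$ such that
$$\|G_j\|_{TV}\le C^mm^{m-j},\qquad \sum_ja^j\int dG_j=c_0(a)=\prod_{j=0}^{m-1}\Big(a+\frac j2\Big),$$
with the following property. Let $h$ be a $k\times k$ matrix-valued $C^m$ function with compact support in $\{Y>I\}$, and set
$$\Pi(dY,dW)=\sum_{j=0}^m\operatorname{tr}\big[(\mathcal D+\tfrac12)^jh-Y^{-1}\mathcal D^jh\big]\,w(Y)\,dY\,G_j(dW).$$
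Let $\mathbb P_{Y,W}$ be the law of $\hat\Sigma$ when the perturbation and the noise are independent Haar conjugates of $Y\oplus I$ and $W$. Then
$$\int\mathbb P_{Y,W}\,\Pi(dY,dW)=0 .$$

(Proofs of the lemmas in Appendix A.1.)

## 5. Conclusion

For a fixed number of separated, bounded and sufficiently large spikes, the estimator of Mariétan and Morgenthaler can be corrected until its bias is exponentially small. No scale-invariant estimator has a bias of smaller than exponential order. The results have three limitations.

- The constants in the two exponents do not match.
- The upper bound needs spikes above $10^3b^4$. This constant is not optimized, and we do not reach the detectability threshold.
- The exact test concerns one spike and compares its size only, not its direction.

## Appendix A. Proofs

### A.1. Proofs of the tools

**Proof of Lemma 4.1.** The matrix $\Sigma_\tau^{-1}=W^{-1/2}(\tau\Theta^{-1}\oplus I)W^{-1/2}$ is analytic, also at $\tau=0$. By Ostrowski's theorem, $k$ of its eigenvalues equal $\tau$ times a number in $[1/(\kappa\theta_1),1/\theta_k]$, and the others lie in $[1/\kappa,1]$. The two groups are disjoint for $\tau\le1$, so their spectral subspaces have local analytic orthonormal bases. The first block vanishes at $\tau=0$. It is therefore $\tau M^{-1}$ with $M^{-1}$ analytic, and the bounds follow. ∎

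**Proof of Lemma 4.2.** The matrices $\hat\Sigma^{1/2}$ and $P^{1/2}W^{1/2}$ differ by an orthogonal factor on the right, which $J$ absorbs. Hence
$$\text{given }W,\qquad \hat\ell\overset d=\ell(P^{1/2}BP^{1/2}).\tag{A.1}$$
The law of $B$ is invariant under rotation.

For an invertible $g$ and a symmetric polynomial $f$, put
$$\mathcal K_gf(\ell(B))=\mathrm E_Of\big(\ell(gOBO^tg^t)\big).$$
The right side is an invariant polynomial in $B$, so $\mathcal K_g$ acts on the symmetric polynomials of each degree. It depends only on the singular values of $g$. Since $\mathcal K_g\mathcal K_h=\mathrm E_O\mathcal K_{hOg}$ and transposition preserves singular values, these operators commute.

Take $g^2=I+(y-1)uu^t$ with $g$ symmetric. The determinant lemma gives
$$\det(z-gOBO^tg)=\det(z-B)\Big(1+(y-1)\sum_j\frac{v_j\ell_j}{z^2+\ell_j}\Big),$$
where $v_j$ is the squared length of the projection of $O^tu$ on the $j$th invariant plane of $B$. We have $v=\beta v'$, where $v'$ is uniform on the simplex. Here $\beta=1$ for even $m$, and $\beta$ is an independent $\operatorname{Beta}(n,\frac12)$ variable for odd $m$.

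This is the characteristic equation of the Hermitian model with the single spike $y'=1+(y-1)\beta$. By (F1), $\mathsf s_\mu$ is an eigenfunction of $\mathcal K_g$ with eigenvalue $\mathrm E\,\mathsf s_\mu(y',1,\dots,1)/\mathsf s_\mu(I)$.

As functions of $y$, these eigenvalues are distinct for distinct $\mu$. Indeed, by Weyl's formula $(y-1)^{n-1}\mathsf s_\mu(y,1,\dots,1)$ contains exactly the powers $y^{\mu_i+n-i}$, and averaging over $\beta$ multiplies the Taylor coefficients at $1$ by nonzero numbers.

By commutativity, $\mathsf s_\mu$ is then an eigenfunction of $\mathcal K_{P^{1/2}}$. Evaluation at $\ell=(1,\dots,1)$ gives the eigenvalue $\mathrm E\,\mathsf s_\mu(Q)/\mathsf s_\mu(I)$. By (F1), $\mathrm E\,\mathsf s_\mu(\hat\ell)=\mathrm E\,\mathsf s_\mu(QW')$ for all $\mu$. Both laws have compact support, so they are equal. ∎

**Proof of Lemma 4.3.** *Part 1.* Put $K=U^tJU$. Let $e$ be $U^t$ times a unit null vector of $J$ if $m$ is odd, and let $e=0$ otherwise. Set $\omega=\|K\|_F^2+|e|^2$. The entries of $K$ and $e$ are sub-Gaussian at scale $m^{-1/2}$, which gives $\mathrm Ee^{cm\omega}\le2$. Their law does not depend on $U$.

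From $J(z-J)^{-1}=(zJ+J^2)/(z^2+1)$ we obtain
$$\det(z-PJ)=z^{m-2n}(z^2+1)^{n-k}\det\big(z^2+\Theta-(\Theta-I)(zK+ee^t)\big).$$
Factoring out $\Theta-I$ and transposing shows that the last determinant is even in $K$, and hence even in $z$. Its coefficients therefore differ by $O(\omega)$ from those of $\prod_s(z^2+\theta_s)$.

Choose $\eta$ so that the $5\eta$-neighbourhoods of the intervals are disjoint and avoid $1$. The roots are then simple. For $\omega\le\delta_0$ small, they define a holomorphic map $q=q_J(\theta)$ on $\mathcal I^{4\eta}$ that moves each coordinate by at most $C_0\omega$. We take $\delta_0\le\eta/C_0$.

*Part 2.* Let $J_1,J_2,\dots$ be independent copies of $J$, and let $A_j=\{\omega_1+\dots+\omega_j\le\delta\}$. Put
$$D_0(\theta)=\theta_s,\qquad D_j=D_{j-1}\circ q_{J_j}-D_{j-1}.$$
On $A_j$ apply Cauchy's estimate $j$ times, shrinking the neighbourhood by $C_0\omega_i+\eta/j$ at step $i$. This gives
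$$\sup_{\mathcal I^{2\eta}}|D_j|\le C(Cj)^j\omega_1\cdots\omega_j .$$
Hence $f_j=\mathrm E[D_j\mathbf 1_{A_j}]$ is holomorphic on $\mathcal I^{2\eta}$ and bounded there by $C(Cj/m)^j$.

Let $\mathcal Tf=\mathrm E[f\circ q_J\,\mathbf 1_{\omega\le\delta}]$. Write $\mathcal Tf_j$ and $f_j+f_{j+1}$ as expectations over $J_1,\dots,J_{j+1}$. The integrands agree on $A_{j+1}$ and vanish off $A_j$. Since $\mathbb P(A_{j+1}^c)\le2^{j+1}e^{-c\delta m}$, the Cauchy–Schwarz inequality gives, on $\mathcal I$,
$$|\mathcal Tf_j-f_j-f_{j+1}|\le C(Cj/m)^je^{-c\delta m/2}.$$
Take $j_0=\lceil\epsilon'm\rceil$ with $\epsilon'$ small, and put $\phi=\sum_{j<j_0}(-1)^jf_j$. Then $|\phi-f_0|\le C/m$. The sum $\mathcal T\phi$ telescopes to $f_0\pm f_{j_0}+O(e^{-cm})$, and $f_{j_0}=O(e^{-cm})$. ∎

**Proof of Lemma 4.4.** Scale $W'$ to have spectrum in $[1,\kappa]$. Write $L=(\ell_1,\dots,\ell_k)$ and $S=(\ell_{k+1},\dots,\ell_n)$. Laplace's expansion gives
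$$\chi_\sigma(\ell)=\sum_{|R|=k}\pm\chi_{\sigma,R}(\ell),\qquad \chi_{\sigma,R}(\ell)=\frac{\chi_{\sigma_R}(L)\,\chi_{\sigma_{R^c}}(S)}{\prod_{s\le k<j}(\ell_s-\ell_j)} .$$
Replace $q$ by $q/\tau$, with $0<\tau\le1$. By Lemma 4.1, homogeneity and compactness of the unitary group,
$$\mathrm E\chi_{\sigma,R}(\ell)-\chi_{\sigma,R}(Q)\frac{\chi_\sigma(W')}{\chi_\sigma(I)}=\tau^{\,k(k-1)/2+kn'-\sum_{i\in R}\sigma_i}\,a_R(\tau),$$
where $a_R$ is analytic on $[0,1]$. By (F1), the signed sum of these expressions over $R$ is zero.

For generic $\sigma$, the exponents are distinct modulo $1$. The term of lowest order at $\tau=0$ cannot cancel, so every $a_R$ vanishes identically.

Now set $\tau=1$ and let $\sigma\to(n-1,\dots,0)$, so that $\chi_\sigma\to1$. By the correspondence between subsets and partitions (Macdonald, 1995, I.(1.7)), the functions $\chi_{\sigma,R}$ tend to
$$F_\mu(\ell)=\frac{\mathsf s_\mu(L^{-1})\,\mathsf s_{\mu'}(S)}{\prod_{s\le k<j}(1-\ell_j/\ell_s)},$$
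where $\mu$ runs through the partitions in the $k\times n'$ rectangle. Thus $\mathrm EF_\mu(\ell)=F_\mu(Q)$.

Finally, $I+TX_j=\big(I+\ell_j(T-I)L^{-1}\big)(I-\ell_jL^{-1})^{-1}$. The dual Cauchy identity and (F1) give
$$\mathrm E_V\prod_{j>k}\det(I+TVX_jV^*)=\sum_\mu\frac{\mathsf s_\mu(T-I)}{\mathsf s_\mu(I_k)}F_\mu(\ell).$$
The expectation of the right side is its value at $\ell=Q$, where every $X_j$ equals $X(q)$. ∎

**Proof of Lemma 4.5.**

*A: Construction.* Under the maps $X\mapsto AXB$, the polynomials on $\mathbb C^{k\times k}$ split into inequivalent irreducible spaces $\mathcal P_\mu$. These are orthogonal for the Fischer pairing, which is defined by $\langle f,e^{\operatorname{tr}(\cdot X)}\rangle=f(X)$. With $h_\mu$ the product of the hook lengths and $[n']_\mu=\prod_{(i,j)\in\mu}(n'+i-j)$,
$$e^{\operatorname{tr}TX}=\sum_\mu\frac{\mathsf s_\mu(TX)}{h_\mu},\qquad \det(I+TX)^{n'}=\sum_\mu[n']_\mu\frac{\mathsf s_\mu(TX)}{h_\mu}.$$
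Let $\mathcal M$ divide the component in $\mathcal P_\mu$ by $[n']_\mu$. For every polynomial $p$ of degree at most $n'/2$, we then have $\langle\mathcal Mp,\det(I+\cdot X)^{n'}\rangle=p(X)$. Define
$$p^\sharp=\Big\langle\mathcal Mp,\ \prod_{j>k}\det(I+\cdot X_j)\Big\rangle .$$
If $p$ is invariant, then so is $p^\sharp$, and part 1 follows from Lemma 4.4.

*B: Translation.* Products of $n'$ minors of $T$ span an invariant space of polynomials of degree at most $n'$ in each row. They therefore lie in $\bigoplus_{\mu_1\le n'}\mathcal P_\mu$. By the expansion above, this sum is spanned by the functions $\det(I+TX)^{n'}$. So there is a finitely supported complex measure $\nu$ with
$$\prod_j\det(I+TX_j)=\int\det(I+TX)^{n'}d\nu(X),\qquad\text{and hence}\qquad p^\sharp=\int p\,d\nu .$$
The identity
$$\det\big(I+T(X+Z)\big)=\det(I+TZ)\det\big(I+(I+TZ)^{-1}TX\big)$$
shows that the translate of $\nu$ by $Z$ represents the matrices $X_j+Z$. We may therefore replace $X_j$ by $Z_j=X_j-\bar X$ and $p$ by $p(\bar X+\cdot)$.

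*C: Estimation.* Let $p_r$ and $g_r$ be the homogeneous parts of degree $r$ of $p(\bar X+\cdot)$ and of $g(T)=\prod_j\det(I+TZ_j)$. Then $g_0=1$ and $g_1=0$. We have $|\det(I+A)|^2\le\exp(2\operatorname{Re}\operatorname{tr}A+\|A\|_F^2)$ and $\sum_jZ_j=0$, so $|g(T)|\le\exp(2n'\|T\|_F^2)$.

Let $M$ be the supremum in the statement. On the Frobenius unit ball, Cauchy's estimate gives
$$|g_r|\le(Cn'/r)^{r/2},\qquad |p_r|\le M\rho^{-r}.$$
The Fischer norm is the $L^2$ norm for the standard complex Gaussian measure. In degree $r$ it is thus at most $(Cr)^{r/2}$ times the supremum on the unit ball. Also $[n']_\mu\ge(n'/2)^r$ for $|\mu|=r\le n'/2$. Therefore
$$|\langle\mathcal Mp_r,g_r\rangle|\le M\big(C\sqrt{r/n'}\big)^r .$$
For small $\epsilon$, the sum over $2\le r\le\epsilon n'$ is at most $CM/n'$. ∎

**Proof of Lemma 4.6.**

*A: The perturbation.* For functions on the positive definite cone that vanish for large $\|Y\|$, put
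$$Rh(Y)=\int_{\mathbb R^k}h(Y+vv^t)\,dv,\qquad R_\sigma h=\det(Y)^{-\sigma-1/2}\,R(\det{}^{\sigma}h).$$
Clearly $\partial R=R\partial$. Integration by parts in $v$ gives $\int vv^t(\partial h)(Y+vv^t)\,dv=-\frac12Rh$, so $R\mathcal D=(\mathcal D-\frac12)R$. Moreover $\mathcal D\det^\sigma=\det^\sigma(\mathcal D+\sigma)$. It follows that
$$R_\sigma\mathcal D=\mathcal DR_\sigma,\qquad R_\sigma Y^{-1}(\mathcal D+\sigma)=Y^{-1}(\mathcal D+\sigma+\tfrac12)R_\sigma .$$
Take $\sigma_j=\mu_j+(m-j)/2$ and $\mathbf R=R_{\sigma_1}\cdots R_{\sigma_m}$. Applying these two relations $m$ times yields
$$\mathbf R\,Y^{-1}c_\mu(\mathcal D)h=Y^{-1}\,\mathbf R\,c_\mu(\mathcal D+\tfrac12)h.\tag{A.2}$$

Let $A\in\mathbb R^{m\times k}$ have rows $v_i^t$. Since $\det(I+\sum_{i\le j}v_iv_i^t)=\det((I+AA^t)_{[j]})$, we have
$$\mathbf Rh(I)=\int h(I+A^tA)\prod_j\det\big((I+AA^t)_{[j]}\big)^{\mu_j-\mu_{j+1}}\,dA .$$
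Average over $A\mapsto OA$ using (F1), and substitute $Y=I+A^tA$. By the Wishart Jacobian, the integral is a positive constant times $\int_{Y>I}h(Y)\varphi_\mu(Y\oplus I)\,w\,dY$. Evaluating (A.2) at $I$ therefore gives
$$\int\big[c_\mu(\mathcal D+\tfrac12)h-Y^{-1}c_\mu(\mathcal D)h\big]\,\varphi_\mu(Y\oplus I)\,w\,dY=0.\tag{A.3}$$

*B: The noise.* Put $\Delta(W)=\det(W-I)\det(bI-W)$. Let $g$ be the probability density proportional to $\Delta^{m+1}$ on $\{I<W<bI\}$. Its extension by zero is $C^m$. Define the $G_j$ by
$$g_a=(-1)^m\det(W)^a\det(\partial)\big[\det(W)^{1-a}g\big],\qquad g_a\,dW=\sum_{j=0}^ma^jG_j(dW).$$
Integration by parts and (F2) give
$$\sum_ja^j\int\varphi_\mu\,dG_j=c_\mu(a)\int\varphi_\mu\,g\,dW.\tag{A.4}$$
For $\mu=0$ this is the stated formula for the total masses.

Let $|a|=m$. Expand $\det(\partial)$ on the product of the three powers of determinants, using the Leibniz and Laplace rules, and apply (F2) to each minor. This writes $g_a/g$ as the sum of the coefficients of the polynomial
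$$\det\big(t_1W^{-1}+t_2(W-I)^{-1}-t_3(bI-W)^{-1}\big),$$
each multiplied by a number of modulus at most $(2m)^m$. The three matrices commute, so
$$|g_a|\le(2m)^mg\prod_i\Big(\frac1{\lambda_i}+\frac1{\lambda_i-1}+\frac1{b-\lambda_i}\Big)\le(Cm)^m\frac g\Delta .$$
With $\alpha=(3m+1)/2$, the multivariate beta integral gives
$$\int\frac g\Delta\,dW=(b-1)^{-2m}\prod_{j=0}^{m-1}\frac{(2\alpha-j/2)(2\alpha+1-j/2)}{(\alpha-j/2)^2}\le\Big(\frac3{b-1}\Big)^{2m}.$$
Cauchy's formula on $|a|=m$ now gives $\|G_j\|_{TV}\le C^mm^{m-j}$.

*C: The mixture.* By (A.3) and (A.4), $\int\varphi_\mu(Y\oplus I)\varphi_\mu(W)\,d\Pi=0$ for every $\mu$. By (F1), the signed measure $\int\mathbb P_{Y,W}\,d\Pi$ annihilates all symmetric polynomials in the eigenvalues. It is rotation invariant and has compact support, so it is zero. ∎

### A.2. Exact identities

**Proof of Theorem 2.1.** For $k=1$ and even $m$, the determinant formula in the proof of Lemma 4.3 has $K=0$ and $e=0$. Thus $Q=\operatorname{diag}(\theta,1,\dots,1)$. The singular values of $B$ lie between $\lambda_{\min}(W)$ and $\lambda_{\max}(W)$, so $W'$ has condition number at most $b^2$.

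Lemmas 4.2 and 4.4 give (2.1). Lemma 4.1 gives $\hat\ell_1/\hat\ell_2\ge a/b^2$, so the success probabilities are at most one. Finally, $\mathrm Ez^N$ is the left side of (2.1) with $t=\gamma(z-1)$. ∎

**Proof of Theorem 3.2.** We may take $u_s=e_s$ and scale $W$ to have spectrum in $[1,b]$.

*A: Negative spikes.* Let $\Sigma=L\oplus S$ with $L<0<S$, and define $V_r(\Sigma)$ by the same formula. A uniform $r$-plane in $\mathbb R^m$ is the column span of a Gaussian matrix. By the polar decomposition of its lower block, it is also the span of $\binom{\Xi}{F}$. Here $F$ is as in Definition 3.1, and $\Xi$ is independent of $F$ with the matrix-$t$ density, proportional to $\det(I+\Xi\Xi^t)^{-m/2}$.

The form $\Sigma$ is positive definite on this plane exactly when $Z=|L|^{1/2}\Xi S_F^{-1/2}$ has norm less than one. Changing variables from $\Xi$ to $Z$ shows that the probability of this event is $V_r(\Sigma)$, up to a factor depending only on $m,k,r$.

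Let $P_\tau=\tau^{-1}\Theta\oplus I$ with $\tau<0$. The form $\Sigma_\tau=W^{1/2}P_\tau W^{1/2}$ is positive definite on a plane $E$ exactly when $P_\tau$ is positive definite on $W^{1/2}E$. If $E$ is uniform and independent of $W$, then $W^{1/2}E$ is uniform. Hence
$$\mathrm EV_r(\Sigma_\tau)=V_r(P_\tau)\qquad\text{for }\tau<0.\tag{A.5}$$

*B: Continuation.* In the notation of Lemma 4.1,
$$|\tau|^{-kr/2}V_r(\Sigma_\tau)=\mathrm E_F\,\frac{\det(S_F)^{k/2}}{\det(M)^{r/2}}\int_{\|Z\|<1}\det\big(I-\tau M^{-1}ZS_FZ^t\big)^{-m/2}dZ .$$
The eigenvalues of $M^{-1}ZS_FZ^t$ lie in $[0,b/\theta_k]\subset[0,1)$. The right side is therefore analytic in $(\tau,W)$ for all $\tau\le1$, and its average over the compact orbit is analytic in $\tau$. The same holds with $P_\tau$ in place of $\Sigma_\tau$.

By the identity theorem, (A.5) extends to $\tau=1$. The matrix $\Sigma_1$ has the same spectrum as $\hat\Sigma$. ∎

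### A.3. Lower bounds

Let $f$ be an estimator of $\psi(\theta)$ with bias at most $\varepsilon$ under (B2) and (B3). By scale invariance, the bound applies to all noise spectra in $[1,b]$, whatever their trace. View $\psi$ as a function of the eigenvalues $y_1>\dots>y_k$ of $Y$, and let $h$ be supported where $y\in\mathcal I$.

By Lemma 4.6, the mean of $f$ integrates to zero against $\Pi$. Thus $|\int\psi\,d\Pi|\le\varepsilon\|\Pi\|_{TV}$, that is,
$$\Big|\int\psi\,w\operatorname{tr}\big[c_0(\mathcal D+\tfrac12)h-Y^{-1}c_0(\mathcal D)h\big]\,dY\Big|\le\varepsilon\,\|\Pi\|_{TV}.\tag{A.6}$$

**Proof of Theorem 3.3.** For $k=1$, polar coordinates show that $V_r(P)$ is a positive multiple of
$$\int_0^{1/\sqrt\theta}t^{r-1}(1-t^2)^{-m/2}dt .$$
The statistics $V_r(\hat\Sigma)$ are bounded over the model and scale invariant. By Theorem 3.2, all functions in the stated $m$-dimensional space are estimable.

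Conversely, (A.6) with $\varepsilon=0$ says that an estimable $\psi$ is a weak solution of a linear differential equation of order $m$. The coefficients are smooth, and the leading one is $\pm w(y)y^m(1-1/y)\ne0$. The solutions form a space of dimension $m$, so there are no other estimable functions.

For part 2, take $\theta,\theta'\in\mathcal I_1$ and a uniform direction $u_1$. The spike $\theta$ with $\Lambda\propto\operatorname{diag}(\theta',1,\dots,1)$ gives the same law, up to scale, as the spike $\theta'$ with $\Lambda\propto\operatorname{diag}(\theta,1,\dots,1)$. Hence $\psi(\theta)=\psi(\theta')$. ∎

**Proof of Theorem 3.1, part 1.** Take $\psi=y_1$.

*A: The residual.* The adjoint of $\mathcal D$ is $-\mathcal E$, where $\mathcal EF=\partial(YF)$. The integral in (A.6) therefore equals $\int\operatorname{tr}(h^t\mathcal R)\,dY$, with
$$\mathcal R=c_0(\tfrac12-\mathcal E)(wy_1I)-c_0(-\mathcal E)(wy_1Y^{-1}).$$
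Suppose that $F(Y)$ has the eigenvectors of $Y$ and eigenvalues $F_i(y)$. Differentiating the spectral decomposition shows that $\mathcal EF$ has the same form, with
$$(\mathcal EF)_i=\Big(y_i\frac\partial{\partial y_i}+1\Big)F_i+\frac12\sum_{j\ne i}\frac{y_iF_i-y_jF_j}{y_i-y_j}.$$

Use the variables $z_i=y_{i+1}/y_i$, where $y_{k+1}=1$, and write the eigenvalues of $\mathcal R$ as $m^mwy_1\Phi_i(z)$. After conjugation by $wy_1$, the operator $\mathcal E$ has holomorphic coefficients on the unit polydisc. Locally uniformly, its first-order coefficients are $O(1)$ and the others are $O(m)$. Cauchy's estimate on $m$ nested polydiscs gives $|\Phi_i|\le C^m$ on each fixed smaller polydisc.

*B: The residual is not small.* At $z=0$ the first-order coefficients vanish, and so do the $1/y_i$. The conjugated operator multiplies the value of the first component at $0$ by
$$\frac{m-k-1}2+1+1+\frac{k-1}2=\frac m2+1 .$$
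Consequently,
$$|\Phi_1(0)|=m^{-m}\Big|c_0\Big(-\frac{m+1}2\Big)\Big|=\frac{(m+1)!}{(2m)^m}\ge(2e)^{-m}.$$
Fix a real box in the $z$ variables whose image lies in the interior of $\mathcal I$. Applying (F4) in each variable gives $\max|\Phi_1|\ge c^m$ on this box. The gradient of $\Phi_1$ is at most $C^m$. Hence $|\Phi_1|\ge c^m$ on a set of matrices $Y$ of volume at least $c^m$ whose spectra stay in this box.

*C: The test function.* Write $\mathcal I_i=[a_i,a_i']$. For $Y=O\operatorname{diag}(y)O^t$ with $y\in\mathcal I$, put
$$h(Y)=\prod_i\big[(y_i-a_i)(a_i'-y_i)\big]^{m+1}\ O\operatorname{diag}(\Phi)O^t ,$$
and put $h=0$ elsewhere. This function is $C^m$. The integrand $\operatorname{tr}(h^t\mathcal R)$ is nonnegative, and part B gives $\int\operatorname{tr}(h^t\mathcal R)\,dY\ge c^mm^m$.

The eigenvalues are simple on the support of $h$. The formula for $h$ thus extends holomorphically to a fixed complex neighbourhood of the support, where it is bounded by $C^m$. Cauchy's estimate gives $\|\mathcal D^jh\|\le C^mm^j$ for $j\le m$, and likewise for $\mathcal D+\frac12$.

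By Lemma 4.6, $\|\Pi\|_{TV}\le C^mm^m$. Inequality (A.6) now gives $\varepsilon\ge(c/C)^m$. ∎

**Proof of Theorem 3.4.** Let $P$ have the single spike $a$ in direction $u$, and let $W=O\operatorname{diag}(b,1,\dots,1)O^t$. Then $P'=P^{1/2}WP^{1/2}$ is itself a perturbation of order at most two. Its spikes satisfy $\theta_1'\in[a,ab]$ and $\theta_1'\theta_2'=ab$, so it belongs to the model. Moreover,
$$\mathrm E\theta_1'\ge a\,\mathrm Eu^tWu=a+a(b-1)/m .$$
Let $f$ have bias at most $\varepsilon$. The pair $(P,W)$ gives $|\mathrm Ef(P')-a|\le\varepsilon$. The perturbation $P'$ with noise $I$ gives $|f(P')-\theta_1'|\le\varepsilon$ for every value of $P'$. Hence $2\varepsilon\ge a(b-1)/m$. ∎

### A.4. Upper bound

**Proof of Theorem 3.1, part 2.** Fix $s$ and write $x_i=1/(\theta_i-1)$. Let $\mathcal X$ be the image of $\mathcal I$ in these coordinates.

*A: The estimator.* With $\eta$ from Lemma 4.3, choose $\rho\in(0,1)$ so that $x\mapsto1+1/x$ maps $\mathcal X^{3\rho}$ into $\mathcal I^\eta$. Choose $\delta$ so that $\omega\le\delta$ implies $X(q)\in\mathcal X^\rho$ and $|q_k-\theta_k|\le1$. Let $\phi$ be the function of Lemma 4.3.

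Let $E\subset\mathbb C$ be the union of the closed $2\rho$-neighbourhoods of the $k$ sides of $\mathcal X$. Extend $\phi(1+1/x)$ symmetrically to a neighbourhood of $E^k$, with value zero where two coordinates lie near the same side. The complement of $E$ is connected. Apply the Bernstein–Walsh theorem (Ransford, 1995) to the Cauchy kernel in each variable. This gives a real symmetric polynomial $p$ of degree at most $d$ with
$$|p(x)-\phi(1+1/x)|\le Ce^{-cd}\quad\text{on }\mathcal X^{2\rho}.\tag{A.7}$$
By Bernstein's growth inequality, $|p|\le C^d$ on $\{\max_i|x_i|\le2\}$. We regard $p$ as an invariant polynomial of a matrix. We take $d=\lfloor\epsilon m\rfloor$, where $\epsilon$ is chosen last and so small that every term $C^de^{-cm}$ below is exponentially small.

With the matrices (4.1), set $f(\ell)=p^\sharp$ if $\ell_k>0$ and $\ell_k\ge2\ell_{k+1}$. Set $f(\ell)=0$ otherwise. The estimator is
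$$\tilde\theta_s=\mathrm E\big[f(\hat\ell)\mid\hat\Sigma\big].$$
It is scale invariant. By Lemma 4.5, $|p^\sharp|\le C^d$ whenever all $\|X_j\|\le1$. In particular, $|f|\le C^d$.

*B: The bias.* We have
$$\mathrm E\|B\|_F^2=\frac{2n(m^2-\operatorname{tr}W^2)}{m(m-1)}\ge2n\,\frac{m-b}{m-1}.$$
By (F3), $\|B\|_F^2\ge n$ except with probability $Ce^{-cm}$. In Lemma 4.2, condition on a value of $\ell(B)$ with this property and on a value of $Q$ with $\omega\le\delta$. Rescale $W'$ to have trace $n$, so that $0\le W'\le2b^2I$. The event $\mathcal G=\{\|W'_{[k]}-I\|\le1/8\}$ has probability at least $1-Ce^{-cm}$.

Lemma 4.4 does not apply directly, because $W'$ may be singular. For complex $|t|\le2$, put $W_t=I+t(W'-I)$, so that $\|W_t\|\le5b^2$. With $X=X(q)$,
$$\det(z-QW_t)=\frac{\det(z-W_t)}{z^k\det X}\det\Big(zX-\big(zW_t(z-W_t)^{-1}\big)_{[k]}\Big).$$
Let $r_0=200b^4$. On $\mathcal G$ and for $r_0\le|z|\le2r_0$, the last matrix is within $\frac12+\frac14+\frac17<1$ of $-I$. By the argument principle, $QW_t$ has $n-k$ eigenvalues in $|z|<r_0$ and $k$ eigenvalues in $|z|>2r_0$.

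Form the matrices (4.1) from these two groups. Then $\|X_j\|\le1$. The function $p^\sharp$ is symmetric in each group, so it is holomorphic in $t$. Therefore
$$\Psi(t)=\mathrm E[p^\sharp\mathbf 1_{\mathcal G}]-p(X)$$
is holomorphic on $|t|<2$ and bounded there by $C^d$.

For $0\le t\le1/(6b^2)$, the condition number of $W_t$ is at most $2$. Lemma 4.1 then gives $\|X_j\|\le1$ also off $\mathcal G$, and Lemma 4.5 gives $|\Psi(t)|\le C^de^{-cm}$. By (F4), the same bound holds at $t=1$ with a smaller $c$. At $t=1$ we have $f=p^\sharp$ on $\mathcal G$.

Removing the conditioning and using (A.7) and Lemma 4.3, we obtain
$$\mathrm E\tilde\theta_s=\mathrm E[\phi(q)\mathbf 1_{\omega\le\delta}]+O(e^{-cd}+C^de^{-cm})=\theta_s+O(e^{-cm}).$$

*C: The fluctuations.* We use (A.1). Let $H$ be one of the Hermitian matrices $W$ and $iB$, so that $\|H\|\le b$. For $z>b$, put
$$T_H(z)=H(z-H)^{-1},\qquad t_H=\frac1m\operatorname{tr}T_H,\qquad Z_H=U^tT_HU-t_HI_k .$$
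Let $\zeta=\max_H\sup_{z\ge2b}(\|Z_H\|+\|Z_H'\|)$. Expanding in powers of $H/z$ and using (F3) shows that $\sqrt m\,\zeta$ is sub-Gaussian.

We work on $\mathcal A=\{\zeta\le\zeta_0,\ \|B\|_F^2\ge n\}$, where $\zeta_0$ is a small constant. Its complement has probability at most $Ce^{-cm}$. On $\mathcal A$,
$$t_H(4b)\ge\frac1{48b^2}>2x_k,\qquad t_H(z)\le\frac b{z-b},\qquad -t_H'(z)\ge\frac{t_H(z)}z .$$

Take Schur complements in $zP^{-1}-H$. The numbers of eigenvalues of $P^{1/2}HP^{1/2}$ above $z$ and equal to $z$ are the numbers of negative and zero eigenvalues of
$$\operatorname{diag}(x)-t_H(z)I-Z_H(z).$$
Thus $k$ eigenvalues $z_1\ge\dots\ge z_k$ lie in $[4b,C]$, and the others are at most $b$. Since the $x_i$ are separated,
$$t_H(z_i)=x_i-Z_H(z_i)_{ii}+O(\zeta^2).\tag{A.8}$$

By interlacing, $t_H(z_i)$ is within $C/m$ of $1/(\hat{\hat\theta}_i-1)$ for $H=W$, and within $C/m$ of $\bar X_{ii}$ for $H=iB$. In the second case, every matrix within $\rho$ of $\bar X$ has its eigenvalues, suitably ordered, in $\mathcal X^{2\rho}$, where $p$ is bounded. Lemma 4.5, (A.7) and Lemma 4.3 give $f=1+1/\bar X_{ss}+O(1/m)$ on $\mathcal A$.

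Define the deterministic point $z_H^*\in[4b,C]$ by $\mathrm Et_H(z_H^*)=x_s$. By (F3), $t_H(z_H^*)$ has variance $O(m^{-2})$. On $\mathcal A$,
$$|z_s-z_H^*|\le C\big(\zeta+|t_H(z_H^*)-x_s|\big).$$
Substituting in (A.8), and using $|f|\le C^d$ off $\mathcal A$, we find
$$\hat{\hat\theta}_s=\theta_s+\frac{Z_W(z_W^*)_{ss}}{x_s^2}+O_p\Big(\frac1m\Big),\qquad f=\theta_s+\frac{Z_{iB}(z_{iB}^*)_{ss}}{x_s^2}+O_{L^2}\Big(\frac1m\Big).\tag{A.9}$$
Since $\tilde\theta_s=\mathrm E[f\mid W]$, the bound on the mean squared error follows.

*D: Averaging over $J$.* Fix $W$ and work in a basis where $W=\Lambda=\operatorname{diag}(\lambda_j)$. Put $z=z^*_{iB}$, $\Gamma=iJ$, $G=\Lambda^{1/2}(z-iB)^{-1}\Lambda^{1/2}$ and $g=\frac1m\operatorname{tr}G$. The matrix $A=\mathrm E_JT_{iB}(z)$ is diagonal, by invariance under sign changes.

The law of $\Gamma$ is invariant under the rotations generated by $\Omega=e_je_l^t-e_le_j^t$. Hence $\mathrm E_J(G[\Omega,\Gamma]G)_{jl}=0$. Summing over $l$ gives
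$$\mathrm E_J\big[G_{jj}\,t_{iB}(z)-(G\Gamma)_{jj}\,g\big]=O(1/m).$$
Now $(G\Gamma)_{jj}=(T_{iB})_{jj}$ and $G_{jj}=\lambda_j\big(1+(T_{iB})_{jj}\big)/z$. By (F3), both $t_{iB}(z)$ and $g$ have variance $O(m^{-2})$. With $\xi=z\,\mathrm Eg/x_s$, we obtain
$$\xi A_{jj}=\lambda_j(1+A_{jj})+O(1/m).$$
Since $1/(z+b)\le g\le1/(z-b)$, we have $4b\le\xi\le C$. Hence $A=T_W(\xi)+O(1/m)$ in operator norm.

Taking traces gives $t_W(\xi)=x_s+O(1/m)$, so $\xi=z_W^*+O(1/m)$. Therefore
$$\mathrm E\big[Z_{iB}(z_{iB}^*)\mid W\big]=Z_W(z_W^*)+O(1/m).$$
Together with (A.9), this gives $\tilde\theta_s=\hat{\hat\theta}_s+O_p(1/m)$. ∎
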